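\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{{}^{C}\!D}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{A Direct Proof of the Fractional\\ Second Noether Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of Malinowska's second Noether theorem for single and
multiple integral variational problems with Caputo derivatives. We take the
arbitrary function to be a truncated power and differentiate with respect to
its knot. This dispenses with the nonlocal constraints on the arbitrary
function, the second integration by parts, and the fundamental lemma of the
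calculus of variations. The fractional electromagnetic field serves as an
example.
\end{abstract}

\section{Introduction}

The second theorem of \citet{noether} concerns actions whose symmetries contain
arbitrary functions. It says that each such function produces an identity among
the Lagrange expressions. In the usual proof one takes the function to have
compact support, moves all derivatives off it by parts, and applies the
fundamental lemma. \citet{hydon} give a short local version of this argument,
based on the fact that the Euler operator annihilates divergences. For nonlocal
expressions that fact can fail, as is explained by \citet{heredia}, who treat
nonlocal Lagrangians on the whole of $\R^4$.

Fractional derivatives (\citet{samko}) entered the calculus of variations with
the work of \citet{riewe} on nonconservative forces. The second Noether theorem
for Caputo derivatives is due to \citet[Theorems~3.3 and~3.6]{malinowska}: if
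the action is invariant under $u^j\mapsto u^j+\sum_sT^{js}p_s$, then its
Lagrange expressions $E_j$ satisfy $\sum_j\tilde T^{js}E_j=0$, where
$\tilde T^{js}$ is the formal adjoint of the fractional operator $T^{js}$. Her
proof, the simplest one known to us, starts from the first variation and then
takes three steps.
\begin{enumerate}
\item It removes the boundary terms by requiring certain Caputo derivatives of
$p_s$ to vanish on the boundary. These constraints are nonlocal, and compact
support does not imply them.
\item It moves $T^{js}$ onto $E_j$ by a second fractional integration by parts.
This needs care, since $E_j$ is in general unbounded.
\item It applies the fundamental lemma. Because of the constraints, this needs
a density argument, which is not supplied there.
\end{enumerate}

Our aim is a proof without these three steps. A Caputo derivative of the
truncated power $(t-\tau)_+^{M-1}$ is a multiple of a Riemann--Liouville
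kernel. Hence, for this choice of $p_s$, the integral $\sum_j\int E_jT^{js}p_s$
is already an $M$-fold primitive of $\sum_j\tilde T^{js}E_j$ in the variable
$\tau$, up to sign, and it only remains to differentiate. The boundary terms
are explicit powers of the distance from $\tau$ to the boundary, and their
exponents show that they contribute nothing. Left and right operators of all the
orders in question are treated by the same computation. The computation also
shows what goes wrong if the integrability built into the definition of the
Riemann--Liouville derivative is dropped (Remark~\ref{rem:sharp}).

The devices we use are old. Evaluating a linear functional on truncated powers
is the kernel method of \citet{peano}. Deriving an integrated identity first and
differentiating last goes back to du Bois-Reymond; for fractional
Euler--Lagrange equations see \citet{lazo} and \citet{bourdin}. We have not
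seen Peano's method applied to the present theorem.

Section~\ref{sec2} collects the elementary facts about fractional derivatives
that we use. Section~\ref{main} contains the proofs for single
(Subsection~\ref{single}) and multiple (Subsection~\ref{multiple}) integrals.
Section~\ref{example} treats the electromagnetic field.

\section{Fractional Derivatives}\label{sec2}

For $\gamma>0$ let $\Phi_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ if $t>0$, and
$\Phi_\gamma(t)=0$ otherwise. Then $\Phi_{\gamma+1}'=\Phi_\gamma$, and Euler's
beta integral says that $\Phi_\gamma*\Phi_\eta=\Phi_{\gamma+\eta}$. We mark left
operators by $+$ and right operators by $-$. The Riemann--Liouville integrals
of $f\in L_1([a,b])$ are
\[
I_\pm^\gamma f(t)=\int_a^b\Phi_\gamma(\pm(t-\xi))f(\xi)\,d\xi,
\qquad I_\pm^0f=f.
\]
By Fubini's theorem they are integrable, and
$I_\pm^\gamma I_\pm^\eta=I_\pm^{\gamma+\eta}$. For $\beta\ge0$ and
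$\nu=\lceil\beta\rceil$, the Caputo and Riemann--Liouville derivatives are
\[
\CD_\pm^\beta=I_\pm^{\nu-\beta}\Bigl(\pm\frac{d}{dt}\Bigr)^{\nu},
\qquad
D_\pm^\beta=\Bigl(\pm\frac{d}{dt}\Bigr)^{\nu}I_\pm^{\nu-\beta}.
\]
For $f\in L_1$, the expression $D_\pm^\beta f$ always makes sense as a
distribution on $(a,b)$. One says that it \emph{exists} if
$I_\pm^{\nu-\beta}f$ has absolutely continuous derivatives of orders
$0,\ldots,\nu-1$ on $[a,b]$. It is then an integrable function. This standard
requirement (\citet[Definition~2.4]{samko}) is part of the definition of the
derivative in \citet[Section~2]{malinowska}.

Let $M>\beta+2$ be an integer, $\tau\in(a,b)$ and $f\in L_1$. The rules above
give at once
\begin{equation}\label{rules}
\CD_\pm^\beta\,\Phi_M(\pm(\cdot-\tau))=\Phi_{M-\beta}(\pm(\cdot-\tau)),
\qquad
\Bigl(\pm\frac{d}{dt}\Bigr)^{M}I_\pm^{M-\beta}f=D_\pm^\beta f.
\end{equation}
The following familiar formula is needed only to write the first variation in
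terms of the Lagrange expressions.

\begin{lemma}\label{parts}
Let $0<\alpha\le1$, $P\in AC([a,b])$ and $Q=I_-^{1-\alpha}P$. Then
$Q\in AC([a,b])$ and
\[
\int_a^bP\;\CD_+^\alpha h\,dt=\int_a^bh\,D_-^\alpha P\,dt+\bigl[Qh\bigr]_a^b,
\qquad h\in C^1([a,b]).
\]
If $\alpha<1$, then $Q(b)=0$ and
$D_-^\alpha P=P(b)\Phi_{1-\alpha}(b-\cdot)-I_-^{1-\alpha}P'$.
\end{lemma}

\begin{proof}
If $\alpha=1$, then $Q=P$. If $\alpha<1$, then $P=P(b)-I_-^1P'$ gives
$Q=P(b)\Phi_{2-\alpha}(b-\cdot)-I_-^1I_-^{1-\alpha}P'$, which proves the claims
about $Q$ and $D_-^\alpha P=-Q'$. By Fubini's theorem the integral on the left
equals $\int_a^bQh'\,dt$, and ordinary integration by parts applies.
\end{proof}

For functions of several variables, $I_{\pm,i}^\gamma$, $D_{\pm,i}^\gamma$ and
$\CD_{\pm,i}^\gamma$ denote the same operators acting on $x_i\in[a_i,b_i]$.
Integrals in different variables commute. We write $\hat x_i$ for the list of
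variables other than $x_i$.

\section{Main Results}\label{main}

We begin with one independent variable, where the idea is easiest to see, and
then apply the same substitution in each variable of a multiple integral.

\subsection{Single Integral Case}\label{single}

Let $L\in C^1([a,b]\times\R^{2n})$ and $0<\alpha_k\le1$, and put
\begin{equation}\label{J1}
\J(x)=\int_a^bL\bigl(t,x,\CD_+^{\alpha_1}x^1,\ldots,\CD_+^{\alpha_n}x^n\bigr)\,dt,
\qquad x\in C^1([a,b],\R^n).
\end{equation}
Fix any $x$ along which the momenta
$P_k=\partial L/\partial(\CD_+^{\alpha_k}x^k)$ are absolutely continuous
(Malinowska assumes this for every $x$). Set
\[
E_k=\frac{\partial L}{\partial x^k}+D_-^{\alpha_k}P_k,
\qquad Q_k=I_-^{1-\alpha_k}P_k.
\]
The Lagrange expressions $E_k$ are integrable by Lemma~\ref{parts}. For
$s=1,\ldots,r$ we consider operators and their formal adjoints
\begin{equation}\label{T}
T^{ks}p=\sum_\beta c_\beta^{ks}\;\CD_\pm^\beta p,
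\qquad
\tilde T^{ks}q=\sum_\beta D_\mp^\beta\bigl(c_\beta^{ks}q\bigr).
\end{equation}
Here $c_\beta^{ks}\in C^1([a,b])$, and $\beta$ runs over a finite subset of
$[0,l]$ for some integer $l\ge1$. The upper sign includes Malinowska's operators
of the first and third kinds, and the lower sign those of the second and fourth
kinds. We call $p_s$ \emph{admissible} if it is of class $C^l$ and its Caputo
derivatives occurring in \eqref{T} are of class $C^1$.

\begin{definition}\label{inv}
The functional $\J$ is invariant if its value at every $C^1$ argument is
unchanged when $\sum_sT^{ks}p_s$ is added to the $k$th component,
$k=1,\ldots,n$, for all admissible $p_1,\ldots,p_r$.
\end{definition}

\begin{theorem}[{\citet[Theorem~3.3]{malinowska}}]\label{thm1}
If the functional \eqref{J1} is invariant, then
\[
N_s:=\sum_{k=1}^n\tilde T^{ks}E_k=0,\qquad s=1,\ldots,r,
\]
whenever the derivatives in this expression exist. It is even enough that the
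distribution $N_s$ be an integrable function.
\end{theorem}

\begin{proof}
Fix $s$, set the other arbitrary functions equal to zero, and drop the index
$s$. For admissible $p$ put $h_k=T^kp$. Since $\J(x+\varepsilon h)$ is constant
in $\varepsilon$, differentiation at $\varepsilon=0$ and Lemma~\ref{parts} give
\begin{equation}\label{var1}
\sum_k\int_a^bE_kh_k\,dt=-\sum_k\bigl[Q_kh_k\bigr]_a^b.
\end{equation}
Take $p(t)=\Phi_M(\pm(t-\tau))$, where $\tau\in(a,b)$ and $M\ge l+3$ is an
integer. By \eqref{rules}, $p$ is admissible and
$h_k(t)=\sum_\beta c_\beta^k(t)\Phi_{M-\beta}(\pm(t-\tau))$. Let $e=b$ for the
upper sign and $e=a$ for the lower sign. Then $h_k$ vanishes at the other
endpoint, and \eqref{var1} reads
\[
\sum_{k,\beta}I_\mp^{M-\beta}\bigl(c_\beta^kE_k\bigr)(\tau)
=\sum_\beta C_\beta\,\Phi_{M-\beta}(|e-\tau|),
\qquad C_\beta=\mp\sum_kc_\beta^k(e)Q_k(e).
\]
Applying $(\mp d/d\tau)^M$, we obtain
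\begin{equation}\label{exact}
N(\tau)=\sum_{\beta\notin\mathbb Z}\frac{C_\beta}{\Gamma(-\beta)}\,
|e-\tau|^{-1-\beta}.
\end{equation}
If some coefficient in this sum were nonzero, the most singular term would make
$N$ nonintegrable near $e$. Hence $N=0$.
\end{proof}

\begin{remark}\label{rem:sharp}
Formula \eqref{exact} was derived without any assumption on $N$. It therefore
gives $N=0$ unconditionally if all the $\beta$ are integers. It also does so for
left operators if all $\alpha_k<1$, because then $Q_k(b)=0$.

In general, however, the theorem becomes false if the derivatives are merely
computed pointwise on $(a,b)$. Take $n=2$, $r=1$ and
\[
L=\CD_+^{3/4}x^1-\dot x^2,\qquad T^1=\CD_+^{3/4},\qquad T^2=\CD_+^{1/2}.
\]
For admissible $p$, both $h_1=I_+^{1/4}p'$ and $h_2=I_+^{1/2}p'$ vanish at $a$,
so
\[
\J(x+h)-\J(x)=I_+^{5/4}h_1'(b)-h_2(b)=I_+^{1/4}h_1(b)-h_2(b)=0.
\]
Thus $\J$ is invariant. But $E_1=\Phi_{1/4}(b-t)$ and $E_2=0$, so
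$N=-\frac{d}{dt}\Phi_{1/2}(b-t)\ne0$. Here $I_-^{1/4}E_1$ is not absolutely
continuous on $[a,b]$. The existence requirement, which is implicit in the
original statement, thus cannot be omitted.
\end{remark}

\begin{remark}\label{rem:mixed}
Malinowska observes that left and right derivatives may occur together in
\eqref{T}. To cover this extension, take $M$ even, so that
$w(t)=\Phi_M(t)-\Phi_M(-t)=t^{M-1}/(M-1)!$ is a polynomial. Fix a smooth $\chi$
equal to $0$ near $a$ and to $1$ near $b$, and use for $p$ the function
\[
\pi_\tau(t)=\Phi_M(t-\tau)-\chi(t)w(t-\tau)
=\Phi_M(\tau-t)+(1-\chi(t))w(t-\tau).
\]
A Caputo derivative of a smooth function vanishing near the base point is
smooth. Using the first form for left derivatives and the second for right ones,
we get
\begin{equation}\label{pi}
\CD_\pm^\beta\pi_\tau(t)=\Phi_{M-\beta}(\pm(t-\tau))+R_\pm^\beta(t,\tau),
\end{equation}
where $R_\pm^\beta$ is a polynomial in $\tau$ of degree less than $M$, with
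coefficients smooth in $t$. So $\pi_\tau$ is admissible, and the new terms
disappear after $M$ differentiations in $\tau$. In \eqref{exact} there is now
one sum for each endpoint, and integrability of $N$ forces both to vanish.
\end{remark}

\subsection{Multiple Integral Case}\label{multiple}

Let $\Omega=\prod_{i=0}^m[a_i,b_i]$ and $0<\alpha_i\le1$, let $\mathcal L$ be of
class $C^1$, and put
\begin{equation}\label{J2}
\J(u)=\int_\Omega\mathcal L\bigl(x,u,\CD_{+,0}^{\alpha_0}u,\ldots,
\CD_{+,m}^{\alpha_m}u\bigr)\,dx,
\qquad u\in C^1(\Omega,\R^n).
\end{equation}
Fix any $u$ along which the momenta
$P_{ji}=\partial\mathcal L/\partial(\CD_{+,i}^{\alpha_i}u^j)$ belong to
$C^1(\Omega)$ (again, Malinowska assumes this for every $u$). Set
\[
E_j=\frac{\partial\mathcal L}{\partial u^j}+\sum_{i=0}^mD_{-,i}^{\alpha_i}P_{ji},
\qquad Q_{ji}=I_{-,i}^{1-\alpha_i}P_{ji}.
\]
The $Q_{ji}$ are bounded, and by Lemma~\ref{parts}
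\begin{equation}\label{bound}
|E_j(x)|\le C+C\sum_{k:\,\alpha_k<1}(b_k-x_k)^{-\alpha_k}.
\end{equation}

The operators $T^{js}$ and $\tilde T^{js}$ are again given by \eqref{T}, with
coefficients in $C^1(\Omega)$. Now $\beta$ runs over finitely many multi-indices
in $[0,1]^{m+1}$ with at most one nonzero entry $\beta_i$, and a derivative of
order $\beta$ means the derivative of order $\beta_i$ in $x_i$. The two signs
include Malinowska's two kinds of operators. We call $p_s$ admissible if it is
of class $C^2$ and its Caputo derivatives occurring in \eqref{T} are of class
$C^1$. Invariance is then defined by Definition~\ref{inv}. Malinowska allows
$p_s\in C^1$, so her invariance hypothesis implies ours. In this setting no
existence requirement is needed.

\begin{theorem}[{\citet[Theorem~3.6]{malinowska}}]\label{thm2}
If the functional \eqref{J2} is invariant, then
\[
N_s:=\sum_{j=1}^n\tilde T^{js}E_j=0,\qquad s=1,\ldots,r,
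\]
as distributions in the interior of $\Omega$. In particular, the identities hold
almost everywhere if their terms are locally integrable, and everywhere in the
interior if their terms are continuous there.
\end{theorem}

\begin{proof}
Drop $s$ as before and put $h_j=T^jp$. Lemma~\ref{parts}, applied in each
variable, turns the vanishing of the first variation into
\begin{equation}\label{var2}
\underbrace{\sum_j\int_\Omega E_jh_j\,dx}_{V}
+\sum_{i=0}^m\;
\underbrace{\sum_j\int\bigl[Q_{ji}h_j\bigr]_{x_i=a_i}^{x_i=b_i}\,d\hat x_i}_{B_i}=0.
\end{equation}
For an interior point $y$ take $p(x)=\prod_i\Phi_4(\pm(x_i-y_i))$. By
\eqref{rules}, $p$ is admissible and
\[
h_j(x)=\sum_\beta c_\beta^j(x)\prod_i\Phi_{4-\beta_i}(\pm(x_i-y_i)).
\]
Let $e_i=b_i$ for the upper sign and $e_i=a_i$ for the lower sign, and put
$\delta_i=|e_i-y_i|$. Then $h_j$ vanishes outside the box with opposite corners
$y$ and $e$, and
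\[
V(y)=\sum_{j,\beta}I_{\mp,0}^{4-\beta_0}\cdots I_{\mp,m}^{4-\beta_m}
\bigl(c_\beta^jE_j\bigr)(y),
\qquad
B_i(y)=\sum_\beta g_{i\beta}(\hat y_i)\,\delta_i^{3-\beta_i},
\]
with continuous functions $g_{i\beta}$.

We claim that $B_i$ has the form $g_i(\hat y_i)\delta_i^3$. If $e_i=b_i$ and
$\alpha_i<1$, then $Q_{ji}=0$ on the face $x_i=e_i$, so $B_i=0$. Otherwise
\eqref{bound} has no singularity in $x_i$ at $e_i$. Fix $\hat y_i$ and let
$\delta_i\to0$. Since $\beta_i\le1$, the $h_j$ are uniformly $O(\delta_i^2)$,
and they vanish unless $|x_i-e_i|\le\delta_i$. The terms $V$ and $B_k$, $k\ne i$,
all contain an integration over $x_i$, so they are $O(\delta_i^3)$. By
\eqref{var2} the same is true of $B_i$. Hence the lower powers of $\delta_i$ in
$B_i$ cancel, as claimed.

Now apply $\prod_i(\partial/\partial y_i)^4$ to \eqref{var2}. This annihilates
every $B_i$, and by \eqref{rules} it turns $V$ into $N$.
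\end{proof}

\begin{remark}
Here too, left and right derivatives may occur together. Take
$p(x)=\prod_i\pi_{y_i}(x_i)$, with the functions of Remark~\ref{rem:mixed} for
$M=4$. By \eqref{pi} we still have $\prod_i(\partial/\partial y_i)^4V=N$. So it
suffices to show that the contribution $B$ of a face $x_i=e_i\in\{a_i,b_i\}$ to
\eqref{var2} is a cubic polynomial in $y_i$. As above, either $B=0$ or
\eqref{bound} has no singularity in $x_i$ at $e_i$. In the latter case fix
$\hat y_i$ and work modulo cubic polynomials in $y_i$. By \eqref{pi}, $B$ is a
combination of powers $|e_i-y_i|^{3-\gamma}$ with $0<\gamma<1$, and the
contribution of the opposite face is smooth near $e_i$. Every other term of
\eqref{var2} is a sum of functions $I_\pm^{4-\gamma}f(y_i)$, where
$0\le\gamma\le1$ and $f$ is integrable and bounded near $e_i$. Their third
derivatives $\pm I_\pm^{1-\gamma}f$ are bounded near $e_i$. Hence the third
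derivative of $B$ is bounded near $e_i$, and the fractional powers in $B$
cancel.
\end{remark}

\section{Example}\label{example}

We recover the application given in \citet[Section~4]{malinowska}. Let $m=3$,
let $(A_0,\ldots,A_3)$ be a potential of class $C^1$, and put
\[
F_{ij}=\CD_{+,i}^{\alpha_i}A_j-\CD_{+,j}^{\alpha_j}A_i,
\qquad
\mathcal L=\frac1{8\pi}\Bigl(\sum_{j=1}^3F_{0j}^2-\sum_{1\le i<j\le3}F_{ij}^2\Bigr).
\]
For admissible $p$ and $i\ne j$, the expression
\[
\CD_{+,i}^{\alpha_i}\,\CD_{+,j}^{\alpha_j}p
=I_{+,i}^{1-\alpha_i}I_{+,j}^{1-\alpha_j}
\frac{\partial^2p}{\partial x_i\,\partial x_j}
\]
is symmetric in $i$ and $j$. The gauge transformation
$A_j\mapsto A_j+\CD_{+,j}^{\alpha_j}p$ therefore preserves every $F_{ij}$, and
with them the action. The momenta are constant multiples of the $F_{ij}$. So for
every potential with $F_{ij}\in C^1(\Omega)$, Theorem~\ref{thm2} yields
\[
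\sum_{j=0}^3D_{-,j}^{\alpha_j}E_j=0.
\]
If all $\alpha_i<1$, then every $B_i$ in \eqref{var2} is zero, and the proof
amounts to differentiating the equation $V(y)=0$.

\end{document}
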